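\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Mn}{\mathbb{M}(n,\mathbb{F})}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[Blow-up of the joint diagonalization functional]{On the blow-up of the joint diagonalization functional: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Approximate joint diagonalization is commonly carried out by minimizing the off-diagonal entries of $Q^{-1}A_1Q,\ldots,Q^{-1}A_KQ$. Troedsson, Falkowski, Lidgren, Wendt and Carlsson proved that the resulting cost-functional blows up at every nonzero rank-deficient matrix exactly when $A_1,\ldots,A_K$ share no nontrivial invariant subspace. Earlier proofs rely on showing that the diagonal of $Q^{-1}AQ$ is controlled by the other entries. We give a proof of a few lines that does without this step, by applying the Cauchy--Schwarz inequality to a single column. It uses no eigenvalues, no singular values and no compactness. We also verify briefly that the hypothesis holds with probability one, and read off the rate of the blow-up.
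\end{abstract}

\maketitle

\section{Introduction}

Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$, and let $\mathcal{A}=\{A_1,\ldots,A_K\}$ be any finite collection in $\Mn$, the space of $n\times n$ matrices over $\F$. In source separation, tensor decomposition and frequency estimation one looks for a basis in which all of these matrices are nearly diagonal; see \cite{TCW,TFLWC} for references. The quality of a basis, given as the columns of $Q\in GL(n,\F)$, is measured by
\begin{equation}\label{functional}
f_{\mathcal{A}}(Q)=\frac12\sum_{k=1}^K\sum_{i\neq j}\left|(Q^{-1}A_kQ)_{ij}\right|^2 .
\end{equation}
The main theorem of Troedsson, Falkowski, Lidgren, Wendt and Carlsson \cite[Theorem 2.1]{TFLWC}, restated as Theorem \ref{main} below, characterizes the collections for which $f_{\mathcal{A}}(Q)\to\infty$ whenever $Q$ approaches a nonzero rank-deficient matrix $Z$.

We know of two earlier treatments, and both have two steps. One step decides when the \emph{whole} matrix $Q^{-1}AQ$ blows up. The other shows that the blow-up cannot be confined to the diagonal, which \eqref{functional} ignores. In \cite{TFLWC} the first step uses singular value decompositions along convergent subsequences, and the second uses the connected-component form of Ger\v{s}gorin's theorem. The closest work to ours is that of Falkowski and Lidgren \cite{FL}, who study the transposed problem in much greater generality. They obtain the blow-up of the whole matrix very quickly, by testing it on one fixed null vector of $Z$ \cite[Proposition 1.29]{FL}. For the second step they prove that a linear map which annihilates no nonzero nilpotent matrix, such as deletion of the diagonal, cannot turn an unbounded sequence of conjugates into a bounded one \cite[Theorem 1.13 and Section 4]{FL}.

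The contribution of this note is to remove the second step. We use a null vector as in \cite{FL}, but tilt it slightly, so that it becomes orthogonal to the $j$th column of $Q$. When the $j$th column of the identity $AQ=Q(Q^{-1}AQ)$ is tested against the tilted vector, the diagonal entry is multiplied by zero, and so it never has to be estimated. For the easier, converse implication we keep the construction of \cite{TFLWC}, with the rank normal form in place of the singular value decomposition.

Section \ref{sec2} contains the complete proof of the theorem and depends on no cited result. The other two sections are complements. Section \ref{sec3} recovers the almost sure version of the theorem, and Section \ref{sec4} records the rate and location of the blow-up.

\section{Blow-up at rank-deficient points}\label{sec2}

A subspace $\mathcal{M}\subseteq\F^n$ is a \emph{common invariant subspace} of $\mathcal{A}$ if $A_k\mathcal{M}\subseteq\mathcal{M}$ for every $k$, and it is \emph{nontrivial} if it is neither $\{0\}$ nor $\F^n$. We write $\im(Z)$ for the column space of $Z$, a star for the conjugate transpose, and $\|\cdot\|$ for the Euclidean (Frobenius) norm. Limits $Q\to Z$ are taken over $Q\in GL(n,\F)$. The matrices $A_k$ need not be diagonalizable.

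\begin{theorem}[\cite{TFLWC}]\label{main}
The following are equivalent:
\begin{enumerate}
\item[(a)] $\lim_{Q\to Z}f_{\mathcal{A}}(Q)=\infty$ for every nonzero rank-deficient $Z\in\Mn$;
\item[(b)] $\mathcal{A}$ has no nontrivial common invariant subspace.
\end{enumerate}
\end{theorem}

We treat one point $Z$ at a time, with one lemma for each implication.

\begin{lemma}\label{blowup}
If $A(\im(Z))\not\subseteq\im(Z)$ for some $A\in\mathcal{A}$, then $\lim_{Q\to Z}f_{\mathcal{A}}(Q)=\infty$.
\end{lemma}

\begin{proof}
Denote the columns of $Z$ and $Q$ by $z_i$ and $q_i$. By hypothesis $Az_j\notin\im(Z)$ for some $j$. Hence $z_j\neq0$, and there is a vector $w\in\F^n$ with $w^*Z=0$ and $w^*Az_j\neq0$. Let
$$w_Q=w-\frac{q_j^*w}{\|q_j\|^2}\,q_j$$
be the component of $w$ orthogonal to $q_j$. Since $z_j^*w=0$ and $z_j\neq 0$, we have $w_Q\to w$ as $Q\to Z$.

Put $B=(b_{il})=Q^{-1}AQ$. The $j$th column of $AQ=QB$ reads $Aq_j=\sum_i b_{ij}q_i$. Multiplication by $w_Q^*$ removes the term $i=j$, so the Cauchy--Schwarz inequality gives
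\begin{equation}\label{key}
|w_Q^*Aq_j|^2=\Big|\sum_{i\neq j}b_{ij}\,w_Q^*q_i\Big|^2\leq 2f_{\mathcal{A}}(Q)\,\|w_Q^*Q\|^2 .
\end{equation}
As $Q\to Z$, the left side tends to $|w^*Az_j|^2>0$, whereas $w_Q^*Q\to w^*Z=0$. Therefore $f_{\mathcal{A}}(Q)\to\infty$.
\end{proof}

For the converse we scale a block triangular form, as in the proof of \cite[Lemma 2.3]{TFLWC}. The device is classical; see for instance \cite{King}.

\begin{lemma}\label{bounded}
If $\im(Z)$ is a nontrivial common invariant subspace of $\mathcal{A}$, then $f_{\mathcal{A}}$ is bounded along some path in $GL(n,\F)$ that tends to $Z$.
\end{lemma}

\begin{proof}
Let $r$ be the rank of $Z$ and put $D_t=\operatorname{diag}(I_r,tI_{n-r})$. By row and column reduction, $Z=SD_0T$ with $S,T\in GL(n,\F)$. The matrices $Q_t=SD_tT$, $0<t\leq1$, are invertible and tend to $Z$ as $t\to0$. The first $r$ columns of $S$ span the invariant subspace $\im(Z)$, so for each $k$ we can write
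$$S^{-1}A_kS=\begin{pmatrix}X_k&Y_k\\0&W_k\end{pmatrix},
\qquad\text{whence}\qquad
Q_t^{-1}A_kQ_t=T^{-1}\begin{pmatrix}X_k&tY_k\\0&W_k\end{pmatrix}T.$$
These matrices are bounded for $0<t\leq 1$, and thus so is $f_{\mathcal{A}}(Q_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The nontrivial subspaces of $\F^n$ are exactly the column spaces of the nonzero rank-deficient matrices. So (b) implies (a) by Lemma \ref{blowup}, and if (b) fails then (a) fails by Lemma \ref{bounded}.
\end{proof}

\section{The hypothesis holds for almost every collection}\label{sec3}

It is shown in \cite[Proposition 3.1]{TFLWC}, by means of Tonelli's theorem and resultants, that random collections satisfy (b). For completeness we derive this from a single determinant. The idea, that a generic pair of matrices generates the full matrix algebra, is folklore, and so is the example used below. We need one standard fact: the zero set of a nonzero real polynomial on $\mathbb{R}^N$ has Lebesgue measure zero (see e.g.\ \cite{Mityagin}). The condition $K\geq2$, implicit in \cite{TFLWC}, cannot be dropped, since a single complex matrix always has an eigenvector.

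\begin{proposition}[\cite{TFLWC}]\label{generic}
Let $K\geq2$, and let $(A_1,\ldots,A_K)$ be random, with a distribution that is absolutely continuous with respect to Lebesgue measure on $\Mn^K$. Then statements \textup{(a)} and \textup{(b)} of Theorem \ref{main} hold almost surely.
\end{proposition}

\begin{proof}
Let $p(A_1,A_2)$ be the determinant of the $n^2$ matrices $A_1^iA_2^j$, $0\leq i,j<n$, regarded as vectors in $\F^{n^2}$. If (b) fails, then all linear combinations of these matrices preserve one nontrivial subspace. They therefore do not exhaust $\Mn$, and $p(A_1,A_2)=0$.

To see that $p$ is not identically zero, take $A_1=\operatorname{diag}(1,\ldots,n)$ and let $A_2$ be the cyclic shift of the standard basis $e_1,\ldots,e_n$. By Lagrange interpolation, each $e_le_l^*$ is a linear combination of $I,A_1,\ldots,A_1^{n-1}$. The products $e_le_l^*A_2^j$ run through all the matrix units $e_le_m^*$, so $p(A_1,A_2)\neq0$.

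Thus (b) can fail only on the zero set of $|p|^2$, which is a nonzero real polynomial in the real coordinates of $(A_1,\ldots,A_K)$. This set has measure zero, and Theorem \ref{main} gives (a) outside it.
\end{proof}

\section{Remarks on the rate of blow-up}\label{sec4}

Keep the hypothesis and notation of Lemma \ref{blowup}. Since $z_j\neq0$, the map $Q\mapsto w_Q^*Q$ is smooth on a neighbourhood of $Z$ in $\Mn$. It vanishes at $Z$, so $\|w_Q^*Q\|=O(\|Q-Z\|)$. By \eqref{key} there is then a constant $c>0$ such that
\begin{equation}\label{rate}
f_{\mathcal{A}}(Q)\geq\frac{c}{\|Q-Z\|^{2}}
\end{equation}
for all invertible $Q$ near $Z$. The exponent $2$ is best possible at every such point. Indeed, the path $Q_t=SD_tT$ can be formed whether or not $\im(Z)$ is invariant. Along it, $\|Q_t-Z\|$ is proportional to $t$ and $\|Q_t^{-1}\|=O(t^{-1})$, so $f_{\mathcal{A}}(Q_t)=O(\|Q_t-Z\|^{-2})$.

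The bound \eqref{rate} can also be obtained by combining \cite[Lemma 2.2]{TFLWC} with the proof of \cite[Proposition 1.29]{FL}. The present argument shows in addition where the large entries are. Only one column of $B$ enters \eqref{key}, so \eqref{rate} remains true with $\sum_{i\neq j}|(Q^{-1}A_kQ)_{ij}|^2$, summed over $i$ alone, in place of $f_{\mathcal{A}}(Q)$. This holds for each pair $(k,j)$ such that $A_kz_j\notin\im(Z)$.

\begin{thebibliography}{9}

\bibitem{FL}
D.~Falkowski and C.-F.~Lidgren.
\newblock Conjugating by singular operators: On the boundedness of similarity transforms near singular points.
\newblock arXiv:2410.19161, version dated December 15, 2026.

\bibitem{King}
A.~D.~King.
\newblock Moduli of representations of finite dimensional algebras.
\newblock \emph{Quart. J. Math. Oxford Ser. (2)}, 45:515--530, 1994.

\bibitem{Mityagin}
B.~S.~Mityagin.
\newblock The zero set of a real analytic function.
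\newblock \emph{Math. Notes}, 107:529--530, 2020.

\bibitem{TCW}
E.~Troedsson, M.~Carlsson, and H.~Wendt.
\newblock Optimization methods for joint eigendecomposition.
\newblock arXiv:2502.07484, 2025.

\bibitem{TFLWC}
E.~Troedsson, D.~Falkowski, C.-F.~Lidgren, H.~Wendt, and M.~Carlsson.
\newblock On joint eigen-decomposition of matrices.
\newblock arXiv:2409.10292, 2024.

\end{thebibliography}

\end{document}
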